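# Rigidity of Inverse Regression for Non-Gaussian Elliptical Functional Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sliced inverse regression is often protected against heavy tails by transforming the predictor, with a spatial sign or a downweighting rule, before averaging it within slices. We ask which transformations of an elliptical functional predictor still identify the central subspace. Suppose that the predictor is not Gaussian and has an injective scatter operator on an infinite-dimensional Hilbert space. We show that the only continuous transformations with this property are affine, even if they may depend on the true distribution. Hence a bounded continuous one exists exactly in the Gaussian case, whereas in finite dimensions one always exists. We then study the smallest bias of a bounded transformation that has Lipschitz constant $L$ and retains a fixed amount of signal. When the eigenvalues decay like $r^{-a}$, this bias has exact order $L^{-2/(a-1)}$ for smooth radial laws such as Student's $t$. For non-Gaussian finite normal scale mixtures, its logarithm has exact order $-L^{2/(a-1)}$. All results are at the population level.

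*Key words and phrases:* dimension reduction, elliptical distribution, Fisher consistency, functional data, influence function, spatial sign.

## 1. Introduction

Regression on a curve, or on a vector of curves, usually begins by replacing the predictor with a few linear indices. Sliced inverse regression (SIR) of Li (1991) finds such indices from the means of the predictor within slices of the response. Ferré and Yao (2003) carried it over to functional predictors, and Chen et al. (2023) established its minimax optimality under fourth moment conditions. However, slice means are sensitive to outlying observations; see Prendergast (2005).

For finite-dimensional elliptical predictors, this sensitivity can be removed without introducing bias. For example, Wang et al. (2008) and Luo et al. (2009) divided the predictor by its Mahalanobis length, a device known as contour projection, and Dong et al. (2015) developed weighted and median-based versions of SIR. For functional predictors, Wang et al. (2017) proposed a robust version of SIR. More recently, Solea et al. (2026) introduced R-FSIR, which is built on the spatial sign Kendall's tau operator and its conditional counterpart.

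The conditional operator of R-FSIR takes spatial signs of differences between ordinary slice means. The curves are thus averaged first and bounded afterwards, so one outlying curve can still dominate its slice. In this article, we ask whether the order can be reversed: *is there a bounded continuous transformation of the curves whose slice means identify the central subspace?* Our contributions are the following.

- We prove that, for every non-Gaussian infinite-dimensional elliptical predictor, a continuous transformation that identifies the central subspace is affine. Bounded continuous ones therefore characterize the Gaussian law within the elliptical family.

- We describe the continuous transformations that identify only a linear image of the central subspace. Apart from those with values on a line, the bounded ones are contour projections on finitely many coordinates. We also obtain the corresponding result for location functionals with a continuous influence function.

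- For polynomially decaying eigenvalues, we give matching upper and lower bounds on the bias of bounded Lipschitz transformations. The bias decays polynomially in the Lipschitz constant for smooth radial laws, and exponentially in a power of it for finite scale mixtures.

To our knowledge, earlier results on unbiased transformations give sufficient conditions in finite dimensions. Besides the works above, they include the reweighting of Cook and Nachtsheim (1994), the score functions of Babichev and Bach (2018), and Theorem 2 of Kurnaz (2026). Our positive examples adapt these ideas. The closest negative result we know is that of Tyler (2010), who showed that affine equivariant location statistics reduce to the mean for data in general position when the sample size is at most the dimension plus one. We assume no equivariance, and we work at one fixed distribution.

Section 2 defines identifying transformations. Section 3 classifies them and discusses the consequences for robust methods, and Section 4 gives the rates for the bias. The proofs are collected in the Supplementary Material, which follows Section 4.

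## 2. Transformations of elliptical random elements in Hilbert spaces

Let $\mathscr H$ be an infinite-dimensional separable real Hilbert space, such as a direct sum $\oplus_{i=1}^p\mathscr H_i$ of function spaces.

**Assumption 1.** $X=\mu+SN$, where $N$ is a centered Gaussian element of $\mathscr H$ with injective covariance operator $\Sigma$, and $S>0$ is a random variable independent of $N$.

Elliptical laws with a scatter operator of infinite rank are Gaussian scale mixtures (Boente et al., 2014). We impose no moments on $S$, and we take $\mu=0$ without loss of generality. The law of $X$ has full support.

Write $\Sigma=\sum_r\gamma_r\psi_r\otimes\psi_r$ with $\gamma_1\ge\gamma_2\ge\dots>0$, and let $P_m$ be the projection onto $\mathrm{span}\{\psi_1,\dots,\psi_m\}$. Define
$$z_r(x)=\gamma_r^{-1/2}\langle x,\psi_r\rangle,\qquad \theta_m(x)=\frac1m\sum_{r=1}^m z_r(x)^2,\qquad V=S^2 .$$
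Then $z_r(X)=SZ_r$, where the $Z_r$ are iid standard normal. The law of large numbers gives the classical fact that a single curve reveals its own scale:
$$V=\lim_{m\to\infty}\theta_m(X)\quad\text{almost surely}.\tag{2.1}$$
Moreover, $X$ is Gaussian if and only if $V$ is constant.

For $b\in\ell^2$, let $Jb=\sum_r\gamma_r^{1/2}b_r\psi_r$ and $W_b=S\sum_rb_rZ_r$. The operator $J:\ell^2\to\mathscr H$ is compact and injective, with dense range. It satisfies $JJ^*=\Sigma$ and $\langle\beta,X\rangle=W_{J^*\beta}$.

### 2.1 Inverse regression space of a transformation

A *transformation* is a Borel map $\Psi$ from $\mathscr H$ to a separable real Hilbert space $\mathscr K$ with $\mathbb E\|\Psi(X)\|<\infty$. It may depend on $\mu$, $\Sigma$ and the law of $S$. We ignore its value at the origin, and call it *continuous* if it is continuous on $\mathscr H\setminus\{0\}$. Thus the spatial sign $x/\|x\|$ is continuous.

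**Definition 1.** Let $\mathcal S\subset\mathscr H$ be a finite-dimensional subspace with projection $P_{\mathcal S}$. The inverse regression space $\mathcal R_\Psi(\mathcal S)$ is the closed span of the vectors $\mathrm{cov}\{\Psi(X),h(P_{\mathcal S}X)\}$, where $h$ ranges over the bounded Borel functions.

Equivalently, $\mathcal R_\Psi(\mathcal S)$ is spanned by the centered slice means $\mathbb E\{\Psi(X)\mid Y\in I\}-\mathbb E\Psi(X)$ of all responses with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. Indeed, we may take $h=\mathbb P(Y\in I\mid P_{\mathcal S}X)$, and every $h$ with values in $[0,1]$ arises from a binary response.

**Definition 2.** The transformation $\Psi$ is *identifying* if, among subspaces of dimension at most two,

(a) $\dim\mathcal R_\Psi(\mathcal S)\le\dim\mathcal S$, and

(b) different subspaces $\mathcal S$ have different spaces $\mathcal R_\Psi(\mathcal S)$.

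Condition (a) says that single- and double-index models produce at most one and two directions, respectively. Condition (b) says that some rule, linear or not, recovers $\mathcal S$ from those directions. In practice the rule is a generalized eigenvalue problem, which leads to the next definition.

**Definition 3.** Let $A:\mathscr H\to\mathscr K$ be linear, and not necessarily bounded. The transformation $\Psi$ is *$A$-unbiased* if $\mathcal R_\Psi(\mathrm{span}\,\beta)\subset\mathrm{span}(A\beta)$ for every $\beta\in\mathscr H$.

For instance, functional SIR uses $\Psi(x)=x$ and $A=\Sigma$. The next lemma shows that nonlinear rules bring nothing new.

**Lemma 1.** *Under Assumption 1, every identifying transformation is $A$-unbiased for some injective linear $A$.*

## 3. Rigidity of inverse regression

### 3.1 Continuous transformations

The following theorem is our main result.

**Theorem 1.** *Let $X$ satisfy Assumption 1 and be non-Gaussian. For a continuous transformation $\Psi$, the following are equivalent.*

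*(a) $\Psi$ is identifying.*

*(b) $\Psi$ is nonconstant and $A$-unbiased for some injective linear $A$.*

*(c) $\mathbb ES<\infty$ and $\Psi(x)=k_0+\Lambda x$, where $k_0\in\mathscr K$ and $\Lambda$ is a bounded operator with $\Lambda\Sigma$ injective.*

*In this case, $A$ is a nonzero multiple of $\Lambda\Sigma$.*

The mechanism is as follows. By (2.1), the Gaussian components of $X$ are mutually singular, so unbiasedness must hold for each of them separately. On the other hand, they have the same support, so a continuous $\Psi$ must satisfy all the resulting differential equations at the same points. Two scales already overdetermine the system.

None of non-Gaussianity, continuity and infinite dimension can be dropped. To see this, define
$$\Psi_v(x)=e^{-\|x\|^2/2}(I+v\Sigma)x,\qquad v>0 .$$
Let $V(x)$ be the limit of $\theta_m(x)$ when it exists in $(0,\infty)$, and let $V(x)=1$ otherwise.

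**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $V=v$ is constant, then $\Psi_v$ is bounded, Lipschitz and identifying.*

*(ii) For every law of $S$, the measurable map $\{1+V(x)\}^{-1}\Psi_{V(x)}(x)$ is bounded and identifying.*

*(iii) For every law of $S$, the map $\{1+\theta_m(x)\}^{-1/2}P_mx$ is bounded, Lipschitz and $P_m\Sigma$-unbiased. If $\mathscr H$ is replaced by a space of finite dimension $m$, it is identifying.*

Combining Theorem 1 with part (i) gives a characterization of the Gaussian law.

**Corollary 1.** *Under Assumption 1, a bounded continuous identifying transformation exists if and only if $X$ is Gaussian. If $\mathbb ES=\infty$, as for an elliptical Cauchy predictor, no continuous transformation is identifying.*

Part (iii) of Proposition 1 achieves boundedness by giving up all but finitely many directions. The next theorem shows that this loss is unavoidable, and that the Mahalanobis form of the weight is forced as well.

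**Theorem 2.** *Let $X$ satisfy Assumption 1 and be non-Gaussian. Let $\Psi$ be continuous and $A$-unbiased, with $\mathbb E\Psi(X)=0$, and suppose that its values do not lie on one line. Then $A=BJ^*$ for a bounded operator $B:\ell^2\to\mathscr K$. If $\Pi$ denotes the projection onto $\mathcal M=(\ker B)^\perp$, there is a real function $\omega$ such that*
$$\Psi(Jz)=\omega(\|\Pi z\|,\,z-\Pi z)\,Bz\qquad\text{whenever }Bz\ne0 .\tag{3.1}$$
*If $A$ has infinite rank, then $\omega$ does not depend on its first argument and $\Psi$ is unbounded.*

### 3.2 Consequences for robust methods

By Theorem 1, spatial signs, spatial ranks and continuous winsorization fail to be identifying at every non-Gaussian law satisfying Assumption 1. Another option is to replace the slice mean by a robust location functional $\vartheta$. Let $P$ be the law of $X$. We say that a transformation $\Psi$ is the influence function of $\vartheta$ at $P$ if
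$$\vartheta\{(1+\varepsilon h)P\}=\vartheta(P)+\varepsilon\,\mathbb E\{\Psi(X)h(X)\}+o(\varepsilon)$$
for all bounded $h$ with $\mathbb Eh(X)=0$.

**Corollary 2.** *Let $X$ satisfy Assumption 1 and be non-Gaussian, and let $\vartheta$ have a nonconstant continuous influence function at $P$. Suppose that, for some injective linear $A$,*
$$\vartheta(P_{X\mid Y=1})-\vartheta(P)\in\mathrm{span}(A\beta)$$
*for all $\beta$ and all nondegenerate binary $Y$ with $Y\perp\!\!\!\perp X\mid\langle\beta,X\rangle$. Then the influence function is affine, and hence unbounded.*

Thus the spatial median and Huber-type functionals are biased whenever they have their usual bounded influence functions.

We next consider the Kendall's tau operator
$$T_{XX}=\mathbb E\left\{\frac{(X-\tilde X)\otimes(X-\tilde X)}{\|X-\tilde X\|^2}\right\},$$
where $\tilde X$ is an independent copy of $X$. Let
$$q(\gamma)=\int_0^\infty(1+2t\gamma)^{-1}\prod_k(1+2t\gamma_k)^{-1/2}\,dt,\qquad\gamma\ge0.$$

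**Proposition 2.** *Under Assumption 1, $T_{XX}=q(\Sigma)\Sigma$. For $\beta\neq0$, the vectors $T_{XX}\beta$ and $\Sigma\beta$ are parallel if and only if $\beta$ is an eigenfunction of $\Sigma$. If $X$ is non-Gaussian, every continuous $T_{XX}$-unbiased transformation has the form $k_0+c\,q(\Sigma)x$.*

**Remark 1.** Theorem 2 in the preprint version of Solea et al. (2026) states that the untransformed slice means lie in the span of the $T_{XX}\beta_k$. In a single-index model they are multiples of $\Sigma\beta$. By Proposition 2, when they do not vanish, that statement requires $\beta$ to be an eigenfunction, as it is in their simulations. The transformation that matches $T_{XX}$ is $q(\Sigma)x$, which is again unbounded.

## 4. Asymptotic theory for the smallest bias

We now ask how close a robust transformation can come to being unbiased. For bounded $\Psi:\mathscr H\to\mathscr H$, define
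$$\mathrm{bias}(\Psi)=\sup_{\beta\ne0}\ \sup_{|h|\le1}\ \mathrm{dist}\big(\mathrm{cov}\{\Psi(X),h(\langle\beta,X\rangle)\},\ \mathrm{span}(\Sigma\beta)\big).$$
Let $\mathcal C(L,\sigma)$ be the class of $L$-Lipschitz maps with $\sup_x\|\Psi(x)\|\le1$ and
$$\mathbb E\{\langle\Psi(X),\psi_1\rangle\,\mathrm{sgn}\langle X,\psi_1\rangle\}\ge\sigma.\tag{4.1}$$
The first two constraints control the gross-error and local-shift sensitivities of Hampel (1974). Condition (4.1) keeps $\Psi$ from shrinking to zero. Set
$$\Delta(L,\sigma)=\inf\{\mathrm{bias}(\Psi):\Psi\in\mathcal C(L,\sigma)\}.$$

**Assumption 2.** There are $a>1$ and $c_1,c_2>0$ such that $c_1r^{-a}\le\gamma_r\le c_2r^{-a}$ for all $r$.

**Theorem 3.** *Under Assumptions 1 and 2, there is $\sigma_0>0$ such that the following hold for each fixed $\sigma\in(0,\sigma_0]$ as $L\to\infty$.*

*(i) For every law of $S$, $\Delta(L,\sigma)=O(L^{-2/(a-1)})$.*

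*(ii) If $\log S$ has an absolutely continuous density with an integrable derivative, then*
$$\Delta(L,\sigma)\asymp L^{-2/(a-1)}.$$

*(iii) If $S$ takes finitely many values, and at least two, then*
$$-\log\Delta(L,\sigma)\asymp L^{2/(a-1)}.$$

*The constant $\sigma_0$ and the implied constants may depend on the law of $X$, and the latter also on $\sigma$.*

Part (ii) covers the Student-$t$ laws with any degrees of freedom, including the Cauchy law. Part (iii) covers the contaminated normal model. For Gaussian $X$, Proposition 1 gives $\Delta(L,\sigma)=0$ for small $\sigma$ and large $L$.

To bring the bias down to $n^{-1/2}$, the Lipschitz constant must therefore grow like $n^{(a-1)/4}$ for Student-$t$ curves, but only like $(\log n)^{(a-1)/2}$ for contaminated normal curves. The upper bounds are attained by estimating the scale of each curve with $\theta_m$, where $m\asymp L^{2/(a-1)}$.

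**Remark 2.** Our results concern transformations that do not depend on the response or on the unknown indices. They do not exclude iterative methods, or consistent estimators whose transformation changes with the sample size. For radial laws outside (ii) and (iii), we do not determine the order of $\Delta$.

## Supplementary Material

Throughout, we write
$$\hat\Psi(b)=\mathbb E\big[\{\Psi(X)-\mathbb E\Psi(X)\}e^{iW_b}\big],\qquad b\in\ell^2 .$$
This function is continuous, by dominated convergence in probability. By *Fourier uniqueness* we mean that an integrable variable orthogonal to $e^{iW_b}$, for all $b$ in a linear space, has zero conditional expectation given those $W_b$. In particular,
$$\mathcal R_\Psi(\mathcal S)=\overline{\mathrm{span}}\{\mathrm{Re}\,\hat\Psi(J^*\beta),\ \mathrm{Im}\,\hat\Psi(J^*\beta):\beta\in\mathcal S\},\tag{S.1}$$
because $k$ is orthogonal to either side exactly when $\mathbb E\{\langle\Psi(X),k\rangle\mid P_{\mathcal S}X\}$ is constant.

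We denote by $\mathbb E_v$ the expectation under the law $\mathbb P_v$ of $\sqrt vN$, and by $(e_r)$ the standard basis of $\ell^2$.

### S1. Proofs for Sections 2 and 3

**Proof of Lemma 1.** We use the non-surjective fundamental theorem of projective geometry (Faure, 2002). Consider an injective map from the lines through the origin of one vector space to those of another. If it sends coplanar lines to coplanar lines, and its image is not contained in a plane, then it is induced by an injective semilinear map. Over $\mathbb R$, semilinear maps are linear.

Since $\mathcal R_\Psi(\{0\})=\{0\}$, Definition 2 shows that $\mathcal R_\Psi$ maps lines to lines injectively. If $\mathcal S$ is a plane, then $\mathcal R_\Psi(\mathcal S)$ contains the images of all its lines and has dimension at most two. It is therefore the plane spanned by any two of these images. If the images of all lines lay in one plane, then all planes would have the same image, contrary to (b). Hence the theorem applies. $\square$

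**Proof of Theorem 2.** Write $\Psi_k=\langle\Psi,k\rangle$ for $k\in\mathscr K$.

*Step 1: the operator $B$.* Define $B=A(J^*)^{-1}$ on the dense subspace $D=J^*\mathscr H$ of $\ell^2$. Then $\hat\Psi(b)\in\mathbb C\,Bb$ for $b\in D$. If all these vectors were complex multiples of one $k\in\mathscr K$, then Fourier uniqueness, continuity and full support would place all values of $\Psi$ in $\mathbb Rk$. So there are $b_1,b_2\in D$ with $\hat\Psi(b_j)\ne0$ and with $Bb_1,Bb_2$ linearly independent.

Suppose that $B$ is unbounded, and choose $d_n\to0$ in $D$ with $\|Bd_n\|\to\infty$. Since $\hat\Psi(b_j+d_n)\to\hat\Psi(b_j)\neq0$, the line through $B(b_j+d_n)$ converges to the line through $Bb_j$. Its angle with the line through $Bd_n$ tends to zero. Thus the line through $Bd_n$ has two different limits, which is impossible.

Hence $B$ extends to a bounded operator on $\ell^2$, with the same rank as $A$. By continuity,
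$$\langle B^*l,b\rangle\,\hat\Psi_k(b)=\langle B^*k,b\rangle\,\hat\Psi_l(b)\qquad(b\in\ell^2,\ k,l\in\mathscr K).\tag{S.2}$$
Moreover, $B^*k=0$ implies $\hat\Psi_k=0$, and so $\Psi_k=0$.

*Step 2: one equation for each scale.* Take $k,l$ such that $u_1=B^*k$ and $u_2=B^*l$ are orthonormal, and let $F=\{u_1,u_2\}^\perp$. Decompose
$$X=SN'+W_{u_1}Ju_1+W_{u_2}Ju_2,$$
where $N'$ is Gaussian with support $\overline{JF}$ and is independent of $S$.

Let $\mathcal F$ be the completed $\sigma$-field generated by $\{W_b:b\in F\}$. The law of large numbers along an orthonormal basis of $F$ shows that $V$ is $\mathcal F$-measurable, and so is $X'=SN'$. Given $\mathcal F$, the pair $(W_{u_1},W_{u_2})$ has the $N(0,VI_2)$ density $\phi_V$.

Put $b=b'+t_1u_1+t_2u_2$ in (S.2), and let $b'$ range over $F$. Fourier uniqueness gives
$$\mathbb E\big[\{t_2\Psi_k(X)-t_1\Psi_l(X)\}e^{i(t_1W_{u_1}+t_2W_{u_2})}\mid\mathcal F\big]=0 .$$
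Almost surely this holds for all rational $t$, and hence for all $t$ by continuity. Define
$$f(y)=\Psi_k(x'+y_1Ju_1+y_2Ju_2),\qquad g(y)=\Psi_l(x'+y_1Ju_1+y_2Ju_2).$$
For almost every value $(x',v)$ of $(X',V)$, we have shown that $\partial_2(f\phi_v)=\partial_1(g\phi_v)$ as distributions. That is,
$$v\,(\partial_2f-\partial_1g)=y_2f-y_1g.\tag{S.3}$$

Now fix $z'\in F$ and a point $v>0$ in the support of $V$. Then $(Jz',v)$ lies in the support of $(X',V)$, so it is a limit of pairs for which (S.3) holds. For $y\neq0$ we have $J(z'+y_1u_1+y_2u_2)\ne0$. Hence the corresponding functions $f$ and $g$ converge uniformly on compact subsets of $\mathbb R^2\setminus\{0\}$. Therefore (S.3) holds on the punctured plane for $x'=Jz'$ and for *every* such $v$.

Since $X$ is not Gaussian, two values of $v$ are available, and so
$$y_2f=y_1g,\qquad\partial_2f=\partial_1g\qquad\text{on }\mathbb R^2\setminus\{0\}.\tag{S.4}$$
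The first equation gives $(f,g)=w(y)\,y$ with $w$ continuous. The second becomes $y_1\partial_2w=y_2\partial_1w$, so $w$ is constant on circles about the origin.

*Step 3: the form (3.1).* Let $Bz\ne0$, and choose $k$ with $\|B^*k\|=1$ and $\langle Bz,k\rangle\ne0$. Any $l\in\mathscr K$ is a multiple of $k$ plus a vector $l'$ with $B^*l'\perp B^*k$. If $B^*l'=0$, then $\Psi_{l'}=0$. Otherwise we normalize $l'$ and use the first equation of (S.4). In both cases,
$$\Psi_l(Jz)=w(z)\langle Bz,l\rangle,\qquad w(z)=\Psi_k(Jz)/\langle Bz,k\rangle .$$
Thus $\Psi(Jz)=w(z)Bz$, and $w$ is continuous on $\{Bz\neq0\}$.

By Step 2, $w$ is invariant under rotations in every plane of $\mathrm{ran}\,B^*$. Such rotations connect any two vectors of $\mathrm{ran}\,B^*$ with equal length. Since $\mathrm{ran}\,B^*$ is dense in $\mathcal M$, we obtain (3.1).

*Step 4: infinite rank.* Suppose that $\dim\mathcal M=\infty$. Let $Bz\ne0$ and $\rho>\|\Pi z\|$, and choose an orthonormal sequence $d_n\in\mathcal M$ orthogonal to $z$. Put
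$$z_n=z+(\rho^2-\|\Pi z\|^2)^{1/2}d_n .$$
Then $\|\Pi z_n\|=\rho$ and $z_n\to z$ weakly. Since $J$ is compact, $Jz_n\to Jz\ne0$ in norm. Taking weak limits in $\Psi(Jz_n)=\omega(\rho,z-\Pi z)Bz_n$ yields
$$\Psi(Jz)=\omega(\rho,z-\Pi z)Bz .$$
Hence $\omega$ does not depend on its first argument.

If $\Psi$ were bounded, replacing $\Pi z$ by $t\,\Pi z$ and letting $t\to\infty$ would force $\omega=0$. Then $\Psi$ would vanish on a dense set, and therefore identically, a contradiction. $\square$

**Proof of Theorem 1.** An identifying transformation is nonconstant, so Lemma 1 shows that (a) implies (b).

Assume (b), and center $\Psi$. Suppose that its values lie on one line. Since $A$ is injective, $\hat\Psi(J^*\beta)$ then vanishes for all $\beta$ outside one line. By continuity it vanishes for all $\beta$, which makes $\Psi$ constant. So Theorem 2 applies with infinite rank, and
$$\Psi(Ju)=\omega_0Bu\qquad(u\in\mathcal M\setminus\{0\})$$
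for a constant $\omega_0$.

The space $J\mathcal M$ is dense in $\mathscr H$, because $\beta\perp J\mathcal M$ implies $A\beta=BJ^*\beta=0$. The linear map $Ju\mapsto\omega_0Bu$ is continuous at a nonzero point, so it extends to a bounded operator $\Lambda$. By continuity, $\Psi(x)=\Lambda x$ for $x\ne0$. As $\Lambda\ne0$, the integrability of $\Psi(X)$ gives $\mathbb ES<\infty$.

For any affine $\Psi(x)=k_0+\Lambda x$ with $\mathbb ES<\infty$, conditioning on $V$ gives
$$\hat\Psi(J^*\beta)=i\,\Lambda\Sigma\beta\ \mathbb E\big(Ve^{-V\langle\beta,\Sigma\beta\rangle/2}\big),\qquad\beta\neq0.\tag{S.5}$$
Under (b), this shows that $\Lambda\Sigma\beta=c(\beta)A\beta$ for some scalar $c(\beta)$. If $\beta$ and $\beta'$ are linearly independent, so are $A\beta$ and $A\beta'$, whence $c(\beta)=c(\beta+\beta')=c(\beta')$. Thus $c$ is constant. It is nonzero because $\Sigma$ has dense range and $\Lambda\neq0$. This proves (c) and the last assertion.

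Finally, under (c), equations (S.1) and (S.5) give $\mathcal R_\Psi(\mathcal S)=\Lambda\Sigma\mathcal S$, which implies (a). $\square$

**Proof of Proposition 1.** Apply the Gaussian integration by parts formula $\mathbb E_v\{X\varphi(X)\}=v\Sigma\,\mathbb E_v\nabla\varphi(X)$ to $\varphi(x)=e^{-\|x\|^2/2+i\langle\beta,x\rangle}$. For any $\chi\ge0$ such that $(1+v)\chi(v)$ is bounded, we get
$$\mathbb E\{\chi(V)\Psi_V(X)e^{i\langle\beta,X\rangle}\}=i\,\Sigma\beta\ \mathbb E\{V\chi(V)e^{-\|X\|^2/2}e^{i\langle\beta,X\rangle}\}.\tag{S.6}$$
Given $V$, the factor $e^{-\|X\|^2/2}$ turns the law of $X$ into a multiple of another centered Gaussian law. Hence the last expectation is positive whenever $\mathbb E\chi(V)>0$. By (S.1) and (2.1), $\mathcal R_\Psi(\mathcal S)=\Sigma\mathcal S$ in cases (i) and (ii).

For (iii), let $b=J^*\beta$. The vector
$$\mathbb E\big[\{1+\theta_m(X)\}^{-1/2}(z_1(X),\dots,z_m(X))\,h(W_b)\big]$$
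is fixed by every orthogonal map of $\mathbb R^m$ that fixes $(b_1,\dots,b_m)$. It is therefore a multiple of $(b_1,\dots,b_m)$, and $J$ sends that vector to $P_m\Sigma\beta$. In dimension $m$, the choice $h=\mathrm{sgn}$ gives a nonzero multiple, so again $\mathcal R_\Psi(\mathcal S)=\Sigma\mathcal S$. Boundedness and the Lipschitz property are immediate. $\square$

**Proof of Corollary 2.** Let $h(\langle\beta,X\rangle)$ be bounded and centered. For small $\varepsilon$, set $\mathbb P(Y=1\mid X)=\{1+\varepsilon h(\langle\beta,X\rangle)\}/2$. Then $P_{X\mid Y=1}=(1+\varepsilon h)P$. Differentiating at $\varepsilon=0$ shows that the influence function is $A$-unbiased, and Theorem 1 applies. $\square$

**Proof of Proposition 2.** Since $X-\tilde X$ has the law of $(S^2+\tilde S^2)^{1/2}N$, we have $T_{XX}=\mathbb E(N\otimes N/\|N\|^2)$. Inserting $\|N\|^{-2}=\int_0^\infty e^{-t\|N\|^2}dt$ gives $T_{XX}\psi_r=\gamma_rq(\gamma_r)\psi_r$.

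The function $q$ is finite, positive and strictly decreasing on $[0,\infty)$. So $q(\Sigma)\Sigma\beta$ is parallel to $\Sigma\beta$ exactly when $\beta$ involves only one eigenvalue. The last claim follows from Theorem 1, since $\Lambda\Sigma=c\,q(\Sigma)\Sigma$ and $\Sigma$ has dense range. $\square$

### S2. Upper bounds in Theorem 3

Choose a smooth $\chi\ge0$ with compact support in $(0,v_+)$ and with $\mathbb E\chi(V)>0$. Scale it so that $H(v,x)=\chi(v)\Psi_v(x)$ has norm at most one, and set $H(0,x)=0$. Define
$$\Psi^{(m)}(x)=H\{\theta_m(x),x\}.$$
This map is odd, so it has mean zero.

The map $(s,x)\mapsto H(s^2,x)$ is Lipschitz, and $\theta_m^{1/2}$ is a seminorm bounded by $(m\gamma_m)^{-1/2}\|\cdot\|$. Hence $\Psi^{(m)}$ has Lipschitz constant at most $Cm^{(a-1)/2}$. By (2.1), the left side of (4.1) converges to
$$2\sigma_0:=\mathbb E\{\chi(V)e^{-\|X\|^2/2}(1+V\gamma_1)|\langle X,\psi_1\rangle|\}>0 .$$
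By (S.6), $H(V,X)$ has no bias. To prove (i), it thus suffices to show that, uniformly in $v$, $b$ and $|h|\le1$,
$$\big\|\mathbb E_v\big[\{H(\theta_m,X)-H(v,X)\}h(W_b)\big]\big\|\le C/m,\tag{S.7}$$
and then to take $m$ to be the integer part of a small multiple of $L^{2/(a-1)}$.

If $v>2v_+$, then $H(v,\cdot)=0$, and Chebyshev's inequality gives $\mathbb P_v(\theta_m\le v_+)\le8/m$.

If $v\le2v_+$, expand $H$ in its first argument. The remainder contributes at most $C\,\mathbb E_v(\theta_m-v)^2\le C/m$. For the linear term, let $K=\partial_vH(v,\cdot)$, which is uniformly bounded together with its derivative $DK$. Choose an orthonormal basis $d_1,\dots,d_m$ of $\mathrm{span}\{e_1,\dots,e_m\}$ with $d_2,\dots,d_m\perp b$, and put $\zeta_j=\sum_rd_{jr}Z_r$. The linear term equals
$$\frac vm\sum_{j=1}^m\mathbb E_v\{(\zeta_j^2-1)K(X)h(W_b)\}.$$
The first summand is bounded. Since $W_b$ does not involve $\zeta_2,\dots,\zeta_m$, integration by parts shows that the others sum to
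$$\sqrt v\,\mathbb E_v\Big[DK(X)\Big(\sum_{j\ge2}\zeta_jJd_j\Big)h(W_b)\Big].$$
Its norm is at most $C(\mathrm{tr}\,\Sigma)^{1/2}$. This proves (S.7).

For (iii), let $v_1$ be an atom of $V$. Use instead $H(v,x)=\chi(v)\Psi_{v_1}(x)$, where $\chi$ is a small positive constant near $v_1$ and vanishes near the other atoms. Again $H(V,X)=\chi(V)\Psi_V(X)$ has no bias, and the Lipschitz and signal bounds are as before, after decreasing $\sigma_0$ if necessary. By the chi-square tail bound, $H(\theta_m(X),X)=H(V,X)$ outside an event of probability at most $2e^{-cm}$. Hence the bias is at most $Ce^{-cm}$. $\square$

### S3. Lower bounds in Theorem 3

We use the following fact. If $\varphi(X)$ is integrable, then
$$\mathbb E\{\varphi(X)e^{itz_r(X)}\}\to\mathbb E\{\varphi(X)e^{-t^2V/2}\}\qquad\text{as }r\to\infty.\tag{S.8}$$
It follows by approximating $\varphi(X)$ in $L^1$ by functions of $V,Z_1,\dots,Z_n$.

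For a bounded Borel map $\Psi:\mathscr H\to\mathscr H$, let $f_j(x)=z_j\{\Psi(x)\}$. Given $j\ne k$ and a finitely supported $b$, define the functions of $x$
$$\Phi=(b_kf_j-b_jf_k)\,e^{i\sum_rb_rz_r},\qquad\Theta=(z_kf_j-z_jf_k)\,e^{i\sum_rb_rz_r}.$$

**Lemma S1.** *Suppose that $\mathbb E_v\Phi=0$ for all $j,k,b$, and that $z_kf_j=z_jf_k$ holds $\mathbb P_v$-almost surely for all $j,k$. Then $\Psi=0$ holds $\mathbb P_v$-almost surely.*

*Proof.* The second condition gives $\Psi(x)=w(x)x$ almost surely, with $|w(x)|\le C/\|x\|$. Thus $w$ is integrable and each $wz_j$ is bounded. Let $\hat w(b)=\mathbb E_v(we^{iW_b})$. The first condition reads $b_k\partial_j\hat w=b_j\partial_k\hat w$, so $\hat w(b)$ depends only on $\|b\|$. By (S.8) under $\mathbb P_v$,
$$\hat w(b)=\lim_{r\to\infty}\hat w(\|b\|e_r)=e^{-v\|b\|^2/2}\,\mathbb E_vw .$$
Hence $w$ is almost surely constant. Since $\Psi$ is bounded, the constant is zero. $\square$

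*Step 1: a limiting transformation.* Suppose that the lower bound on $\Delta$ in (ii) or (iii) fails. Then there are $L_n\ge1$ and $\Psi_n\in\mathcal C(L_n,\sigma)$ whose biases $\delta_n$ satisfy, respectively,
$$\delta_nL_n^{2/(a-1)}\to0\qquad\text{or}\qquad L_n^{-2/(a-1)}\log(1/\delta_n)\to\infty .$$
Choose integers $m=m_n$ with $mL_n^{-2/(a-1)}\to\infty$, so slowly that $m\delta_n\to0$ in case (ii) and $m=o\{\log(1/\delta_n)\}$ in case (iii). With $\epsilon_m=(\sum_{r>m}\gamma_r)^{1/2}\asymp m^{(1-a)/2}$, we have $L_n\epsilon_m\to0$.

Center each $\Psi_n$. This preserves the bias and (4.1), and leaves $\|\Psi_n\|\le2$. Along a subsequence, $\Psi_n$ converges weakly in $L^2(P;\mathscr H)$ to a map $\Psi_\infty$ with $\|\Psi_\infty\|\le2$, which satisfies (4.1). By uniform boundedness, the convergence also holds against integrable test functions. We will show that $\Psi_\infty=0$, contradicting (4.1).

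Let $\Phi_n$ and $\Theta_n$, $n\le\infty$, be the functions associated with $\Psi_n$. Below, $n$ is so large that $j$, $k$ and the support of $b$ lie in $\{1,\dots,m\}$. Constants may depend on $j$, $k$, $b$ and the law of $X$, but not on $n$.

*Step 2: random indices.* For finitely supported $d$, the vector $\hat\Psi_n(d)$ is within $2\delta_n$ of $\mathbb C\,Jd$. The functional $d_kz_j-d_jz_k$ annihilates $Jd$, so
$$\big|\mathbb E\{(d_kf_{n,j}-d_jf_{n,k})e^{iW_d}\}\big|\le C\delta_n(|d_j|+|d_k|).$$
Take $d=b+\sqrt c\,G+\sqrt\tau\,e_r$, where $G$ is standard normal on the first $m$ coordinates. Let $r\to\infty$ using (S.8), and then average over $G$. Since
$$\mathbb E_G\big\{(b_k+\sqrt c\,G_k)e^{i\sqrt c\sum_{s\le m}G_sz_s}\big\}=(b_k+icz_k)e^{-cm\theta_m/2},$$
we obtain
$$\big|\mathbb E\{(\Phi_n+ic\Theta_n)e^{-cm\theta_m/2-\tau V/2}\}\big|\le C\delta_n\qquad(0\le c\le1,\ \tau\ge0).\tag{S.9}$$
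Setting $c=0$, letting $n\to\infty$ and using the uniqueness of Laplace transforms gives
$$\mathbb E(\Phi_\infty\mid V)=0.\tag{S.10}$$

*Step 3: a change of scale.* Let $c>-1/v$ and $v'=(1/v+c)^{-1}$. Under $\mathbb P_v$, the weight $e^{-cm\theta_m/2}$ has mass $(1+cv)^{-m/2}$ and changes the variance of the first $m$ scores from $v$ to $v'$. The functions $\Phi_n$ and $\Theta_n$ depend on the remaining scores only through the $L_n$-Lipschitz map $\Psi_n$. Rescaling those scores as well, we get
$$\mathbb E_v\{(\Phi_n+ic\Theta_n)e^{-cm\theta_m/2}\}=(1+cv)^{-m/2}\{\mathbb E_{v'}(\Phi_n+ic\Theta_n)+R\},\tag{S.11}$$
where
$$|R|\le C(1+|c|\sqrt{v'})\,|\sqrt v-\sqrt{v'}|\,L_n\epsilon_m .$$

*Step 4: smooth radial laws.* Let $\pi$ be the density of $1/V$. For $u>0$, put
$$g(u)=e^{-1/u}\pi(u),\qquad g_m(u)=\Big(1+\frac1{mu}\Big)^{-m/2}e^{-1/(2u)}\pi(u),$$
and set both functions to zero for $u\le0$. If $\varrho$ is the density of $\log S$, then $g(u)=e^{-1/u}\varrho(-\tfrac12\log u)/(2u)$. The hypothesis of (ii) therefore makes $g$ absolutely continuous on $\mathbb R$, with $g'\in L^1$.

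Next, $m\{(1+v/m)^{-m/2}-e^{-v/2}\}$ lies in $[0,v^2/4]$ and converges to $e^{-v/2}v^2/4$. Dominated convergence and the $L^1$-differentiability of translation give
$$m\{g_m(\cdot-1/m)-g\}\to\dot g:=g/(4u^2)-g'\qquad\text{in }L^1.\tag{S.12}$$

Use (S.9) with $c=1/m$ and $\tau=1$, and apply (S.11) conditionally on $V$. Here $|\sqrt v-\sqrt{v'}|\le v^{3/2}/(2m)$, so the weight $e^{-v/2}$ makes the total contribution of $R$ of order $L_n\epsilon_m/m=o(1/m)$. With $u=1/v'$, we obtain
$$\int\Big(\mathbb E_{1/u}\Phi_n+\frac im\,\mathbb E_{1/u}\Theta_n\Big)\,g_m(u-1/m)\,du=o(1/m).$$
Also, (S.9) with $c=0$ and $\tau=2$ gives $\int\mathbb E_{1/u}\Phi_n\ g(u)\,du=o(1/m)$. Subtracting and multiplying by $m$ yields
$$\int\mathbb E_{1/u}\Phi_n\cdot m\{g_m(u-1/m)-g(u)\}\,du+i\int\mathbb E_{1/u}\Theta_n\cdot g_m(u-1/m)\,du\to0.\tag{S.13}$$

The function $\dot g$ vanishes almost everywhere on $\{\pi=0\}$, so $\kappa(V)=(\dot g/\pi)(1/V)$ is integrable. As $\Phi_n$ is uniformly bounded, (S.12) shows that the first integral in (S.13) equals $\mathbb E\{\Phi_n\kappa(V)\}+o(1)$. By (S.10), it tends to zero.

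For the second integral, note that $|\mathbb E_{1/u}\Theta_n|\le Cu^{-1/2}$ and that $\int u^{-1}\{g_m(u-1/m)+g(u)\}\,du$ is bounded. By (S.12) and the Cauchy–Schwarz inequality, this integral equals $\mathbb E(\Theta_ne^{-V})+o(1)$. Hence $\mathbb E(\Theta_\infty e^{-V})=0$ for all $j,k,b$.

By (2.1) and Fourier uniqueness, $z_kf_{\infty,j}=z_jf_{\infty,k}$ almost surely. Together with (S.10), applied to rational $b$ and extended by continuity, this verifies the conditions of Lemma S1 for almost every $v$. Thus $\Psi_\infty=0$, which proves the lower bound in (ii).

*Step 5: finite mixtures.* Let $V$ have $M\ge2$ atoms. Apply (S.9) with $\tau=0,\dots,M-1$ and invert the resulting Vandermonde system. For each atom $v$, the function
$$Q_n(c)=\mathbb E_v\{(\Phi_n+ic\Theta_n)e^{-cm\theta_m/2}\}$$
then satisfies $|Q_n|\le C\delta_n$ on $[0,1]$.

Fix an atom $v'$, choose another atom $v$, and let $c^*=1/v'-1/v$. Then $c^*\neq0$ and $c^*>-1/v$. The function $Q_n$ is holomorphic on $\{\mathrm{Re}\,c>-1/v\}$. It is bounded by $C^m$ on a fixed closed rectangle in this half-plane whose interior contains $[0,1]$ and $c^*$.

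The two-constants theorem (Ransford, 1995, Section 4.3) states that a holomorphic function bounded by $M_1$ on a domain, and by $M_2\le M_1$ on a boundary set of harmonic measure $\alpha$ at a point, is bounded by $M_1^{1-\alpha}M_2^\alpha$ at that point. Applied to the rectangle slit along $[0,1]$, it gives
$$|Q_n(c^*)|\le C^m\delta_n^\alpha$$
for some $\alpha\in(0,1]$ independent of $n$. If $c^*\in[0,1]$, this is already known with $\alpha=1$.

By (S.11) and the choice of $m$,
$$|\mathbb E_{v'}(\Phi_n+ic^*\Theta_n)|\le C^m\delta_n^\alpha+CL_n\epsilon_m\to0 .$$
Since $v'$ is an atom, we may pass to the weak limit. Then (S.10) gives $\mathbb E_{v'}\Phi_\infty=\mathbb E_{v'}\Theta_\infty=0$ for all $j,k,b$. Fourier uniqueness and Lemma S1 show that $\Psi_\infty=0$ under $\mathbb P_{v'}$. As $v'$ was an arbitrary atom, $\Psi_\infty=0$ almost surely. This proves the lower bound in (iii). $\square$
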